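\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{ex}{Example}

\newcommand{\Cbb}{\mathbb C}
\newcommand{\Dbb}{\mathbb D}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Lfrak}{\mathfrak L}
\newcommand{\Mscr}{\mathscr M}
\newcommand{\Cscr}{\mathscr C}
\newcommand{\Lscr}{\mathscr L}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\range}{\mathrm{Range}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{On the Priors for Which a Spectral Estimation Problem \emph{\`a la} Byrnes--Georgiou--Lindquist Has a Solution}
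\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Baggio proved that the parametric spectral estimation problem of Ferrante, Pavon, and Zorzi is solvable when the matrix-valued prior is a bounded and coercive density. We let the prior be any finite positive semidefinite matrix measure and replace their hypothesis by the divergence of an explicit integral. The new condition is necessary and sufficient for solvability with every filter bank, every feasible covariance matrix, and every unitary normalization of the spectral factor. Some priors of rank one satisfy it. We then fix a filter bank whose reachability indices are equal and at least two, as in covariance extension. For priors whose block-Toeplitz matrices are positive definite, we give necessary and sufficient conditions for solvability on a set of full measure, and on a dense set, of complex covariance data. For the same banks, a $C^2$ prior yields a solution for all data only if it is coercive.
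\end{abstract}

\section{Introduction}

The subject of this paper is the estimation of a multivariate spectrum from the state covariance of a bank of filters. The framework goes back to Byrnes, Georgiou, and Lindquist \cite{BGL}, and a prior spectrum was brought into it in \cite{GL}. It covers both covariance extension and Nevanlinna--Pick interpolation. Since many spectra are consistent with a given covariance, one selects a solution either by minimizing a divergence from the prior or by searching in a parametric family built from the prior.

We consider the family introduced by Ferrante, Pavon, and Zorzi \cite{FPZ10}, who proved that it contains a solution when the prior is a scalar density times a constant matrix. Zhu and Baggio \cite{ZB} used degree theory to obtain existence for every bounded and coercive matrix density. Later work treats well-posedness and computation for priors of special structure \cite{Zhu17,Zhu18,CL}, or changes the formulation so that the moving-average part is estimated as well \cite{ZZ}. To our knowledge, \cite{ZB} is still the most general existence theorem for this family. It excludes priors with unit roots, long memory, spectral lines, or deficient rank.

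More is known in the scalar case, where the problem is convex. Spectral zeros on the unit circle were admitted in \cite{G99}, and Nurdin and Bagchi \cite{NB} characterized when the resulting covariance extension is bounded. Karlsson, Lindquist, and Ringh \cite{KLR} showed that a singular measure may have to be added to the solution, and ruled this out for positive priors under a divergence condition on the boundary of the parameter set. These convex methods do not apply directly to a general matrix prior.

Here the prior $\Psi$ is a finite positive semidefinite matrix measure. We show that solvability is governed by the integrals
\begin{equation}\label{key}
\int\frac{v\,d\Psi(z)\,v^*}{|z-\zeta|^2},\qquad |\zeta|=1,
\end{equation}
where $v$ is a constant row vector. If all of them with $v\ne0$ diverge, a solution exists for every filter bank and all feasible data. If one converges, existence fails for some bank and some data after a constant unitary change of the spectral factor (Theorem~\ref{thm_all}).

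We obtain finer results for each filter bank whose reachability indices are equal and at least two. Assume that all block-Toeplitz matrices of $\Psi$ are positive definite. Then a solution exists for almost all complex data exactly when, for almost every $\zeta$, \eqref{key} diverges for \emph{some} $v$. It exists for a dense set of data exactly when $\Psi$ has full support (Theorem~\ref{thm_ae}). For the same banks, a prior that is $C^2$ near a point at which it is singular always leaves some data without a solution (Theorem~\ref{thm_smooth}).

The existence part of Theorem~\ref{thm_all} is derived from \cite{ZB} by a limiting argument. Most of the work goes into Theorem~\ref{thm_ae}, which uses a Hausdorff measure estimate for solutions with poles on the circle, and a rigidity estimate that takes the place of convexity. The integral \eqref{key} is not new. It is classical in the theory of rank one perturbations, where an almost-everywhere condition on it is the criterion of Simon and Wolff \cite{SW}. Related directional conditions for matrix measures appear in \cite{LMT}.

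Section~\ref{SecProb} states the problem. Section~\ref{SecAll} deals with existence for all data. Section~\ref{SecAE} deals with almost all data and ends with covariance extension. Some open questions are collected in Section~\ref{SecEnd}.

\subsection*{List of symbols}
\begin{itemize}
\item $\Dbb$ and $\Tbb$, the open unit disk and the unit circle.
\item $|\cdot|$, the Frobenius norm of a matrix or the length of an arc.
\item $\Lfrak$, the group of lower triangular $m\times m$ matrices with positive diagonal. For $Q>0$, $\chol Q$ is the $L\in\Lfrak$ with $LL^*=Q$.
\item $\Mscr_m$, the finite positive semidefinite $m\times m$ Borel measures on $\Tbb$. Densities, and integrals written without a measure, refer to $d\theta/2\pi$.
\item $L^2(\mu)$, the Hilbert space of row functions $f$ with $\int f\,d\mu\,f^*<\infty$. For matrix functions with rows in $L^2(\mu)$, we put $\ip fg_\mu:=\int f\,d\mu\,g^*$ and $\|f\|_\mu^2:=\tr\ip ff_\mu$. The subscript is dropped when $\mu=\Psi$.
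\end{itemize}

\section{A spectral estimation problem with a general prior}\label{SecProb}

A \emph{filter bank} is a function $G(z)=(zI-A)^{-1}B$ with $A\in\Cbb^{n\times n}$ Schur stable, $B\in\Cbb^{n\times m}$ of rank $m$, and $(A,B)$ reachable. Let $\range\,\Gamma$ be the real vector space of all matrices $\int G\Phi G^*$ with $\Phi$ continuous and Hermitian. The feasible data form the set $\range_+\Gamma$ of its positive definite elements. ``Almost every $\Sigma$'' refers to the Lebesgue measure of $\range\,\Gamma$.

Let $\Lscr_+^\Gamma$ be the set of $\Lambda\in\range\,\Gamma$ with $G^*\Lambda G>0$ on $\Tbb$. As in \cite{FPZ10,ZB}, $W_\Lambda$ is the stable minimum phase factor in $G^*\Lambda G=W_\Lambda^*W_\Lambda$, normalized by $W_\Lambda(\infty)\in\Lfrak$.

\begin{prob}\label{P}
Given $G$, $\Sigma\in\range_+\Gamma$, and $\Psi\in\Mscr_m$, find $\Lambda\in\Lscr_+^\Gamma$ such that
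\[
\omega(\Lambda):=\int GW_\Lambda^{-1}\,d\Psi\,W_\Lambda^{-*}G^*=\Sigma .
\]
\end{prob}

The normalization is a convention. Using the factors $U^*W_\Lambda$, for a fixed unitary matrix $U$, amounts to replacing $\Psi$ by $U\Psi U^*$. We call this a \emph{unitary normalization}.

Throughout, $R:=\Psi(\Tbb)$. The prior is \emph{nontrivial} if no nonzero polynomial row is zero in $L^2(\Psi)$, that is, if all its block-Toeplitz matrices are positive definite. In that case $R>0$.

For $\zeta\in\Tbb$, let $V_\zeta$ be the set of $v\in\Cbb^{1\times m}$ for which \eqref{key} is finite. A positive mass of $v\Psi v^*$ at $\zeta$ makes the integral infinite. Equivalently, $v\in V_\zeta$ if and only if $v=(z-\zeta)u$ in $L^2(\Psi)$ for some $u\in L^2(\Psi)$. Thus $V_\zeta$ is a subspace. It consists of the combinations of channels that are overdifferenced at the frequency $\zeta$. Define
\begin{align*}
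E_1&:=\{\zeta: V_\zeta\neq\{0\}\},\\
E_m&:=\{\zeta: \dim V_\zeta=m\}=\Big\{\zeta:\int\frac{\tr d\Psi}{|z-\zeta|^2}<\infty\Big\}.
\end{align*}
The prior has no mass at any point of $E_m$. We record two elementary facts.
\begin{enumerate}[(F1)]
\item Let $r\uparrow1$. If $v\in V_\zeta$, then $v/(z-r\zeta)\to v/(z-\zeta)$ in $L^2(\Psi)$, by dominated convergence and $|z-\zeta|\le2|z-r\zeta|$. Otherwise $\|v/(z-r\zeta)\|\to\infty$, by Fatou's lemma.
\item If $\Psi(\{\zeta\})=0$, multiplication by $z-\zeta$ is injective on $L^2(\Psi)$. Hence a bounded sequence $f_k$ with $(z-\zeta)f_k\to(z-\zeta)f$ converges weakly to $f$.
\end{enumerate}

\section{Existence of a solution for all data}\label{SecAll}

\subsection{A short review of the spectral factor coordinates}

We rely on three known results.
\begin{enumerate}[(R1)]
\item $\range\,\Gamma$ has real dimension $M:=m(2n-m)$ \cite[Prop.~3.1]{FPZ12}.
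\item Let $\Cscr_+$ be the set of $C\in\Cbb^{m\times n}$ such that $CB\in\Lfrak$ and $A_C:=A-B(CB)^{-1}CA$ is Schur stable. There is a homeomorphism $\Lambda\mapsto C$ of $\Lscr_+^\Gamma$ onto $\Cscr_+$ with $W_\Lambda=W_C:=zCG$ \cite[Thm.~A.5.5]{Avv}; see also \cite{Zhu18}.
\item If $\Psi$ is a bounded and coercive density, Problem~\ref{P} is solvable for every $G$ and $\Sigma$ \cite[Thm.~1]{ZB}.
\end{enumerate}
By (R2), we may regard $\omega$ as a map on $\Cscr_+$.

Put $N:=n-m$. A \emph{frame} is a matrix $T=[\Pi;C]$, with $\Pi$ stacked above $C$, such that $\Pi\in\Cbb^{N\times n}$ has rank $N$, $\Pi B=0$, and $CB\in\Lfrak$. A frame is invertible, and its \emph{pair} $(F,H)$ is defined by
\begin{equation}\label{pair}
\Pi A=F\Pi+HC .
\end{equation}
Replacing $\Pi$ by $S\Pi$ turns the pair into $(SFS^{-1},SH)$. If $N=0$, these matrices are void. From $(zI-A)G=B$ we get
\begin{equation}\label{dyn}
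z\Pi G=\Pi AG,\qquad (zI-F)\,z\Pi G=HW_C .
\end{equation}
Moreover $TA_CT^{-1}=\left[\begin{smallmatrix}F&H\\0&0\end{smallmatrix}\right]$ and $TB=[0;CB]$. So $(F,H)$ is reachable, and $C\in\Cscr_+$ if and only if $F$ is Schur stable. Since $W_C=CB+CAG$, we also have
\begin{equation}\label{det}
\det W_C(z)=\det(CB)\,\frac{z^m\det(zI-F)}{\det(zI-A)} .
\end{equation}

By \eqref{dyn}, every matrix $\Sigma=\int G\,d\mu\,G^*$ satisfies $\Pi(\Sigma-A\Sigma A^*)\Pi^*=0$. The Hermitian solutions of this equation form a space of dimension $n^2-N^2=M$, which by (R1) is $\range\,\Gamma$. Therefore a Hermitian matrix $\Sigma$ with
\begin{equation}\label{blocks}
T\Sigma T^*=\begin{bmatrix}P&\gamma\\ \gamma^*&R\end{bmatrix}
\end{equation}
lies in $\range\,\Gamma$ if and only if
\begin{equation}\label{stein}
P-FPF^*=F\gamma H^*+H\gamma^*F^*+HRH^* .
\end{equation}

Suppose now that $(zI-F)\xi=H$ in $L^2(\Psi)$. Expanding the left side of $\ip{z\xi}{z\xi}=\ip\xi\xi$ shows that
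\begin{equation}\label{gram}
P=\ip\xi\xi,\qquad\gamma=\ip\xi I
\end{equation}
satisfy \eqref{stein}. If $C\in\Cscr_+$, the corresponding $\Sigma$ in \eqref{blocks} is $\omega(C)$, by \eqref{dyn}.

If $\Psi$ is nontrivial, then \eqref{gram} gives $\Sigma>0$ whether or not $F$ is stable. Indeed, let $a\xi+b=0$ with constant rows $a,b$. The polynomial $a\,\mathrm{adj}(zI-F)H+b\det(zI-F)$ is zero in $L^2(\Psi)$, hence identically. Its leading coefficient gives $b=0$, and reachability gives $a=0$.

\subsection{Proof of existence}

We first allow poles on the circle. A matrix $C$ with $CB\in\Lfrak$ is a \emph{relaxed solution} for $\Sigma$ if the eigenvalues of $F$ lie in $\Dbb\cup\Tbb$ and some $\mu\in\Mscr_m$ satisfies
\begin{equation}\label{relaxed}
\int G\,d\mu\,G^*=\Sigma,\qquad W_C\,d\mu\,W_C^*=d\Psi .
\end{equation}
Then $C\Sigma C^*=R$. By \eqref{det}, the solutions of Problem~\ref{P} are the relaxed solutions for which $F$ has no eigenvalue on $\Tbb$.

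\begin{lemma}\label{lem_compact}
Let $\Psi$ be nontrivial. Suppose that $C_k\in\Cscr_+$ solves Problem~\ref{P} for $(\Sigma_k,\Psi_k)$, where $\Sigma_k\to\Sigma\in\range_+\Gamma$ and $\Psi_k\to\Psi$ in the weak$^*$ sense. Then a subsequence of $C_k$ converges to a relaxed solution for $\Sigma$. In particular, every $\Sigma\in\range_+\Gamma$ has a relaxed solution.
\end{lemma}
\begin{proof}
Put $d\mu_k:=W_{C_k}^{-1}d\Psi_kW_{C_k}^{-*}$. These measures are bounded, because $\tr\Sigma_k=\int\tr(G^*G\,d\mu_k)$ and $G^*G>0$ on $\Tbb$. The $C_k$ are bounded, because $C_k\Sigma_kC_k^*=\Psi_k(\Tbb)$. Along a subsequence, $C_k\to C$ and $\mu_k\to\mu$ in the weak$^*$ sense. As $W_{C_k}\to W_C$ uniformly on $|z|\ge1$, \eqref{relaxed} holds.

If $\det W_C\equiv0$, a nonzero polynomial row $q$ satisfies $qW_C=0$. Then $\|q\|=0$, which contradicts nontriviality. By Hurwitz's theorem, $\det W_C$ therefore has no zeros in $|z|>1$, the point $\infty$ included. Thus $CB\in\Lfrak$, and \eqref{det} locates the eigenvalues of $F$.

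For the last claim, take $\Sigma_k=\Sigma$, let $\Psi_k$ be the $k$th Fej\'er mean of $\Psi$ plus $I/k$, and apply (R3).
\end{proof}

\begin{lemma}\label{lem_proj}
Let $C'$ be a relaxed solution for $\Sigma$, and let $(F',H')$ be the pair of a frame $[\Pi;C']$. There is a function $\xi'$ with rows in $L^2(\Psi)$ such that
\[
\ip{\xi'}I=\Pi\Sigma C'^*,\qquad \ip{\xi'}{\xi'}\le\Pi\Sigma\Pi^*,
\]
and, for every frame $[\Pi;C]$ with pair $(F,H)$,
\begin{equation}\label{defect}
\|(zI-F)\xi'-H\|\le|H|\,|(C-C')\Sigma^{1/2}| .
\end{equation}
In particular, $(zI-F')\xi'=H'$.
\end{lemma}
\begin{proof}
Let $\mu$ be a measure belonging to $C'$ as in \eqref{relaxed}. The map $\iota\colon f\mapsto fW_{C'}$ is an isometry of $L^2(\Psi)$ into $L^2(\mu)$ that commutes with multiplication by $\bar z$. So $\iota^*$ is a contraction that commutes with multiplication by $z$, and $\iota^*W_{C'}=I$ row by row. Set $\xi':=\iota^*(z\Pi G)$. The first two claims are immediate. By \eqref{dyn},
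\[
(zI-F)\xi'-H=H\iota^*(W_C-W_{C'}),
\]
and $\|W_C-W_{C'}\|_\mu=|(C-C')\Sigma^{1/2}|$.
\end{proof}

\begin{thm}\label{thm_all}
Let $\Psi\in\Mscr_m$.
\begin{enumerate}[(a)]
\item If $E_1=\emptyset$, then for every filter bank, $\omega$ is a proper map of $\Cscr_+$ onto $\range_+\Gamma$.
\item If $E_1\ne\emptyset$, there are a unitary matrix $U$, a filter bank with $n=m+1$, and $\Sigma\in\range_+\Gamma$ for which Problem~\ref{P} with the prior $U\Psi U^*$ has no solution.
\end{enumerate}
Hence the problem is solvable for all filter banks, all data, and all unitary normalizations if and only if \eqref{key} diverges for all $\zeta\in\Tbb$ and $v\neq0$.
\end{thm}
\begin{proof}
(a) The prior is nontrivial. Indeed, if a polynomial row $q$ is zero in $L^2(\Psi)$, then $q(\zeta)$ equals $q(\zeta)-q(z)$ in $L^2(\Psi)$, and the latter is divisible by $z-\zeta$. So $q(\zeta)\in V_\zeta=\{0\}$ for all $\zeta\in\Tbb$. In particular, $\omega$ takes its values in $\range_+\Gamma$.

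Let $C$ be a relaxed solution. By Lemma~\ref{lem_proj}, $(zI-F)\xi=H$ for some $\xi$. Suppose that $aF=\zeta a$ with $\zeta\in\Tbb$ and $a\ne0$. Then $(z-\zeta)a\xi=aH$, so $aH\in V_\zeta=\{0\}$, contrary to reachability. Thus every relaxed solution is a solution. Lemma~\ref{lem_compact} now gives surjectivity and, with $\Psi_k=\Psi$, properness.

(b) Choose $U$ with first row in some $V_\zeta$, and replace $\Psi$ by $U\Psi U^*$. Let $\psi$ be the $(1,1)$ entry of $\Psi$ and $q_0:=|z-\zeta|^2$, so that $\int d\psi/q_0<\infty$. With $e_1$ the first unit column vector of $\Cbb^m$, take
\[
A=\begin{bmatrix}0&e_1^*\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\I_m\end{bmatrix},\quad\Pi=\begin{bmatrix}1&0\end{bmatrix}.
\]
If $\psi=0$, then $R$ is singular, and $C\Sigma C^*=R$ is impossible for any $\Sigma>0$. Otherwise let $d\nu:=d\psi/q_0+d\delta_\zeta$, where $\delta_\zeta$ is the unit mass at $\zeta$. Put $\nu_k:=\int z^kd\nu$ and
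\[
\Sigma:=\diag\Big(\begin{bmatrix}\nu_0&\bar\nu_1\\ \nu_1&\nu_0\end{bmatrix},I_{m-1}\Big).
\]
We have $\Pi(\Sigma-A\Sigma A^*)\Pi^*=0$, and $\Sigma>0$ because $\nu$ is not concentrated at one point.

Suppose that $C$ is a solution. Then $F=\rho\in\Dbb$, and \eqref{pair} gives $H=e_1^*(CB)^{-1}=he_1^*$ with $h>0$. Put $q:=|z-\rho|^2/h^2$. By \eqref{dyn}, the moments of $d\psi/q$ of orders $0$ and $1$ are $\Pi\Sigma\Pi^*=\nu_0$ and $\Pi A\Sigma\Pi^*=\nu_1$. The usual monotonicity argument of the scalar theory gives the contradiction
\begin{align*}
0&=\int(q-q_0)\Big(\frac{d\psi}q-d\nu\Big)\\
&=-\int\frac{(q-q_0)^2}{qq_0}\,d\psi-q(\zeta)<0 .
\end{align*}
The final assertion follows because $\Psi$ and $U\Psi U^*$ have the same set $E_1$.
\end{proof}

\begin{ex}
If $\Psi$ and $\Psi^{-1}$ are integrable densities, then $E_1=\emptyset$. Indeed, for $|v|=1$,
\[
\infty=\Big(\int\frac1{|z-\zeta|}\Big)^2\le\int\frac{v\Psi v^*}{|z-\zeta|^2}\int v\Psi^{-1}v^* .
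\]
For $\Psi=\diag(|1-z|^{a_i})$ with $a_i>-1$, the set $E_1$ is empty if and only if all $a_i\le1$.
\end{ex}

\begin{ex}
Let $\Psi=ff^*$, where the column $f$ has the entries
\[
f_i(z)=\sum_{k\ge0,\ k\equiv i\ (\mathrm{mod}\ m)}2^{-k/2}z^{2^k},\qquad i=1,\dots,m .
\]
This prior is continuous and has rank at most one everywhere. If $v\in V_\zeta$, then $vf=(1-\bar\zeta z)u$ with $u$ square integrable. Let $u_l$ be the Fourier coefficients of $u$. The sequence $\zeta^lu_l$ is constant on each block $2^k\le l<2^{k+1}$, so its value there is $o(2^{-k/2})$. Its jump at $l=2^k$ has modulus $|v_i|2^{-k/2}$, where $i\equiv k$. Hence $v=0$. By Theorem~\ref{thm_all}, this one prior matches all feasible data of every filter bank with $m$ inputs.
\end{ex}

\section{Existence of a solution for almost all data}\label{SecAE}

In this section the filter bank is \emph{uniform}. By this we mean that $n=m(p+1)$ with $p\ge1$ and that $[B,AB,\dots,A^pB]$ is invertible. Equivalently, all reachability indices equal $p+1\ge2$. A pair $(F,H)\in\Cbb^{N\times N}\times\Cbb^{N\times m}$ is called uniform if
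\[
\Kcal(F,H):=[H,FH,\dots,F^{p-1}H]
\]
is invertible.

For example, let $F$ be diagonal with distinct entries, and let the rows of $H$ run $p$ times through a basis of $\Cbb^{1\times m}$. We call such an $H$ \emph{cyclic}. The pair is uniform, since after a change of basis and permutations $\Kcal$ is a direct sum of Vandermonde matrices.

\subsection{A short review of Hausdorff measures}

Let $\Hcal^s$ be the $s$-dimensional Hausdorff measure. We say that a subset of a Euclidean space has \emph{size} $s$ if it is a countable union of sets, each of which can be covered by $O(\delta^{-s})$ balls of radius $\delta$ as $\delta\to0$. We use the following properties.
\begin{enumerate}[(H1)]
\item Sizes add under products. A set of size $s$ is $\Hcal^{s'}$-null for $s'>s$, and its product with an $\Hcal^a$-null set is $\Hcal^{a+s}$-null. These facts follow from the definitions.
\item Suppose that $f$ is pointwise Lipschitz, that is, $|f(y)-f(x)|=O(|y-x|)$ as $y\to x$, for each $x$ in its domain. Then $f$ maps $\Hcal^s$-null sets to $\Hcal^s$-null sets, since the domain splits into countably many sets on which $f$ is Lipschitz.
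\item Let $f$ be locally Lipschitz and let $\Tcal$ be $\Hcal^{a+b}$-null. If every nonempty fiber of $f|_\Tcal$ has positive $\Hcal^a$-measure, then $f(\Tcal)$ is $\Hcal^b$-null. This follows from Eilenberg's inequality \cite[2.10.25]{Fed}.
\end{enumerate}

\subsection{Proof of existence}

The plan is to show that few data have a relaxed solution with poles on $\Tbb$. The first lemma lets us use the pair as a free parameter.

\begin{lemma}\label{lem_frame}
The pair of every frame is uniform. For each uniform pair $(F,H)$ and each $L\in\Lfrak$, exactly one frame $T(F,H,L)$ has this pair and satisfies $CB=L$. It depends smoothly on $(F,H,L)$.
\end{lemma}
\begin{proof}
Deadbeat feedback gives $A_0=A+BK$ with $A_0^{p+1}=0$ and $\mathcal B:=[B,\dots,A_0^pB]$ invertible. Any matrix $T=[\Pi;C]$ is described by the blocks $a_i:=\Pi A_0^iB$ and $c_i:=CA_0^iB$, $0\le i\le p$, of $T\mathcal B$. The conditions $\Pi B=0$ and \eqref{pair} say that $a_0=0$ and $a_{i+1}=Fa_i+Hc_i$ for $0\le i\le p$, with $a_{p+1}:=0$. Equivalently,
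\[
a_i=\sum_{l=0}^{i-1}F^lHc_{i-1-l}\quad(i\le p),\qquad\sum_{l=0}^pF^lHc_{p-l}=0 .
\]
The first relations give $|\det T\mathcal B|=|\det\Kcal|\,|\det c_0|^{p+1}$. When $\Kcal$ is invertible, the last one determines $c_1,\dots,c_p$ smoothly from $F$, $H$, and $c_0=L$.
\end{proof}

Let $\sigma(L,F,H,\gamma,P)$ be the matrix $\Sigma$ defined by \eqref{blocks} with $T=T(F,H,L)$. The map $\sigma$ is smooth. By the uniqueness in Lemma~\ref{lem_frame}, it is invariant under
\begin{equation}\label{action}
(F,H,\gamma,P)\mapsto(SFS^{-1},SH,S\gamma,SPS^*).
\end{equation}
When $F$ has eigenvalues on $\Tbb$, the block $\gamma$ need not depend smoothly on $(F,H)$, so a plain count of parameters is not available. The next two lemmas replace it.

\begin{lemma}\label{lem_cover}
Let $\Omega$ be a nondegenerate sesquilinear form on $\Cbb^{2q}$, let $b>0$, and let $0<\delta\le r\le1$. Suppose that $\Scal\subset\Cbb^{2q}$ lies within distance $\varepsilon$ of a complex subspace of dimension $q-1$, and that $|a|\le b$ and $|\Omega(a,a')|\le b\delta$ for all $a,a'\in\Scal$. Then $\Scal$ can be covered by at most
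\[
c\,r^{-2q}\max(r,\varepsilon,\delta/r)^2
\]
balls of radius $r$, where $c$ depends only on $\Omega$ and $b$. One may always take $\varepsilon=b$.
\end{lemma}
\begin{proof}
We may assume that $\Scal$ is compact. Among the bases of its span that consist of elements of $\Scal$, choose one whose determinant has maximal modulus. Complete it by zero columns to a $2q\times2q$ matrix $X$, with singular values $s_1\ge\dots\ge s_{2q}$. By Cramer's rule, each element of $\Scal$ is $Xy$ with all $|y_i|\le1$. So $\Scal$ lies in an orthogonal product of disks of radii $\sqrt{2q}\,s_i$, and
\[
O\Big(\prod_{i=1}^{2q}\max(1,s_i/r)^2\Big)
\]
balls suffice.

We have $s_1=O(1)$ and $s_q=O(\varepsilon)$. Also $X^*\Omega_0X=O(\delta)$, where $\Omega_0$ is the invertible matrix of $\Omega$. Put $i':=2q+1-i$. The singular value inequality $s_1(X_1X_2)\ge s_i(X_1)s_{i'}(X_2)$ gives $s_is_{i'}=O(\delta)$. Hence, for $i\le q$,
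\[
\max(1,s_i/r)\max(1,s_{i'}/r)=O\big(r^{-1}\max(r,s_i,\delta/r)\big).
\]
Use the bound $O(r^{-1})$ for $i<q$, use $s_q=O(\varepsilon)$ for $i=q$, and multiply the squares.
\end{proof}

Let $J$ be a $d\times d$ unipotent matrix. Denote by $\Acal(J)$ the set of $(\zeta,H,Y)\in\Tbb\times\Cbb^{d\times m}\times\Cbb^{d\times m}$ for which some $\xi$ with rows in $L^2(\Psi)$ satisfies
\begin{equation}\label{AJ}
(zI-\zeta J)\xi=H,\qquad Y=\zeta J\ip\xi I+\tfrac12HR .
\end{equation}

\begin{lemma}\label{lem_size}
The set $\Acal(J)$ has size $2dm+1$. If $d=1$, $Z\subset\Tbb$, and $Z\cap E_m$ has Lebesgue measure zero, then the part of $\Acal(1)$ with $\zeta\in Z$ is $\Hcal^{2m+1}$-null.
\end{lemma}
\begin{proof}
It suffices to treat the subset $\Acal_k$ obtained by requiring $|H|\le k$ and $\|\xi\|\le k$. It is compact, because balls in $L^2(\Psi)$ are weakly compact. Take two of its points and put $X:=\ip\xi{\xi'}$. Expanding $X=\ip{z\xi}{z\xi'}$ gives
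\[
X-\zeta\bar\zeta'JXJ^*=YH'^*+HY'^* .
\]
Since $J^{-*}$ is similar to $J$, there is an invertible $\Theta$ with $J^*\Theta J=\Theta$. Consequently,
\[
\tr\Theta(YH'^*+HY'^*)=(1-\zeta\bar\zeta')\tr\Theta X=O(|\zeta-\zeta'|).
\]
The left side is a nondegenerate sesquilinear form in $(H,Y)$ and $(H',Y')$. For an arc $\Ical$, let $\Scal_\Ical$ be the set of $(H,Y)$ with $(\zeta,H,Y)\in\Acal_k$ for some $\zeta\in\Ical$. Lemma~\ref{lem_cover} applies to $\Scal_\Ical$ with $q=dm$, $\delta=|\Ical|$, and $b$ independent of $\Ical$.

With $r=\delta$, the part of $\Acal_k$ over $\Ical$ is covered by $O(\delta^{-2dm})$ sets of diameter at most $3\delta$. This proves the first claim. For $d=1$ it also shows that the part over a Lebesgue null set is $\Hcal^{2m+1}$-null, since such a set is covered by arcs of arbitrarily small total length.

The atoms of $\Psi$ are countable. It thus remains to treat the set $Z'$ of points outside $E_m$ that are not atoms. For $\zeta\in Z'$, the function $\xi$ in \eqref{AJ} is determined linearly by $H\in V_\zeta$, by (F2). So the fiber of $\Acal(1)$ over $\zeta$ is a subspace of dimension at most $m-1$.

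Fix $K\ge1$. By compactness of $\Acal_k$, for every sufficiently short arc $\Ical$ centered at $\zeta\in Z'$ we may take $\varepsilon=1/K$ and $r=K|\Ical|\le1/K$ in Lemma~\ref{lem_cover}. The part over $\Ical$ is then covered by $O(r^{-2m}K^{-2})$ sets of diameter at most $3r$. The sum of the $(2m+1)$th powers of their diameters is $O(|\Ical|/K)$. By the Vitali covering lemma, $Z'$ is covered by countably many such arcs of total length at most $10\pi$. Let $K\to\infty$.
\end{proof}

\begin{lemma}\label{lem_generic}
Let $Z\subset\Tbb$, and let $Z\cap E_m$ have measure zero. For almost every $\Sigma\in\range_+\Gamma$ and every relaxed solution for $\Sigma$, the eigenvalues of $F$ on $\Tbb$ are algebraically simple and lie outside $Z$.
\end{lemma}
\begin{proof}
Given a relaxed solution, choose $\Pi$ so that
\begin{equation}\label{jordan}
F=\diag(F_0,\zeta_1J_1,\dots,\zeta_sJ_s).
\end{equation}
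Here $F_0$ is a Schur stable $d_0\times d_0$ matrix, the $\zeta_j\in\Tbb$ are distinct, and $J_j$ is a unipotent $d_j\times d_j$ matrix in Jordan form. There are finitely many types $(d_0,J_1,\dots,J_s)$. Fix one with $s\ge1$.

Let $\Tcal$ be the set of all $(L,F,H,\gamma,P)$ such that $L\in\Lfrak$, $F$ is of this type, $(F,H)$ is uniform, $P=P^*$ satisfies \eqref{stein}, and $\gamma=\ip\xi I$ for some $\xi$ with $(zI-F)\xi=H$. Let $\Tcal'\subset\Tcal$ be the subset where some $d_j\ge2$ or some $\zeta_j\in Z$, $j\ge1$. By Lemmas~\ref{lem_proj} and~\ref{lem_frame}, it suffices to show that $\sigma(\Tcal')$ is $\Hcal^M$-null.

Partition $H$, $\gamma$, and $P$ according to \eqref{jordan}. The block $\gamma_0=\int(zI-F_0)^{-1}H_0\,d\Psi$ is smooth in $(F_0,H_0)$. For $j\ge1$, \eqref{AJ} expresses $\gamma_j$ smoothly through a point $(\zeta_j,H_j,Y_j)\in\Acal(J_j)$. Equation \eqref{stein} determines every block of $P$ smoothly, except the $P_{jj}$ with $j\ge1$. Such a block is a fixed linear function of the right side of \eqref{stein}, plus a Hermitian solution $X_j$ of $J_jX_jJ_j^*=X_j$.

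Let $c_j\ge d_j$ be the complex dimension of the commutant of $J_j$. As $J_j^{-*}$ is similar to $J_j$, the space of all solutions $X_j$ has complex dimension $c_j$. It is closed under taking adjoints, so the Hermitian solutions have real dimension $c_j$.

Thus $\Tcal$ lies in the image, under a smooth map, of a set of parameters $L,F_0,H_0,(\zeta_j,H_j,Y_j,X_j)_{j\ge1}$. By Lemma~\ref{lem_size}, this set has size
\begin{multline*}
m^2+2d_0^2+2d_0m+\sum_{j=1}^s(2d_jm+1+c_j)\\
=M+a+\sum_{j=1}^s(1-c_j),
\end{multline*}
where $a:=2d_0^2+2\sum_jc_j$ and we used $M=m^2+2Nm$. If some $d_j\ge2$, the size is less than $M+a$. Otherwise all $c_j=1$, and a factor $\Acal(1)$ restricted to $\zeta_j\in Z$ is $\Hcal^{2m+1}$-null. In both cases, (H1) and (H2) give $\Hcal^{M+a}(\Tcal')=0$.

Finally, consider the invertible matrices $S=\diag(S_0,\dots,S_s)$ with $S_jJ_j=J_jS_j$ for $j\ge1$. They form an open subset of a real vector space of dimension $a$. They act on $\Tcal'$ by \eqref{action} and preserve $\sigma$. The action sends the invertible matrix $\Kcal(F,H)$ to $S\Kcal(F,H)$, so every orbit has positive $\Hcal^a$-measure, by (H2). Now (H3) completes the proof.
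\end{proof}

\begin{lemma}\label{lem_approx}
Let $\supp\Psi=\Tbb$. Suppose that $\Sigma$ has a relaxed solution for which the eigenvalues of $F$ on $\Tbb$ are simple and lie in $E_m$. Then $\Sigma$ lies in the closure of $\omega(\Cscr_+)$.
\end{lemma}
\begin{proof}
Choose the frame so that $F=\diag(F_0,\zeta_1,\dots,\zeta_s)$ with $F_0$ stable and $\zeta_j\in E_m$. Write $\Sigma=\sigma(L,F,H,\gamma,P)$, and take $\xi$ from Lemma~\ref{lem_proj}. Let $h_j$ and $\xi_j=h_j/(z-\zeta_j)$ be the rows of $H$ and $\xi$ that belong to $\zeta_j$. The corresponding diagonal entry $t_j$ of $P$ satisfies $t_j\ge\|\xi_j\|^2$.

The function $\varphi(\rho,h):=\|h/(z-\rho)\|^2$ is continuous on the convex set $\Dbb\times\Cbb^{1\times m}$. It is unbounded in every neighborhood of $(\zeta_j,h_j)$. Otherwise, since it is a quadratic form in $h$, the integral $\int\tr d\Psi/|z-\rho|^2$ would be bounded for $\rho\in\Dbb$ near $\zeta_j$. Then $\tr\Psi(\Ical)=O(|\Ical|^2)$ for arcs near $\zeta_j$, and subdivision shows that $\Psi$ vanishes there, contrary to the assumption.

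On the other hand, $\varphi(r\zeta_j,h_j)\to\|\xi_j\|^2$ by (F1). The intermediate value theorem gives points $(\rho_j^{(k)},h_j^{(k)})\to(\zeta_j,h_j)$ with $\rho_j^{(k)}\in\Dbb$ along which $\varphi\to t_j$.

Substitute these points for $(\zeta_j,h_j)$ in $(F,H)$. For large $k$ the new pair is uniform and stable. With the same $L$, it defines $C_k\in\Cscr_+$, and $\omega(C_k)$ has blocks $P_k,\gamma_k$ given by \eqref{gram}. By (F2), $\gamma_k\to\gamma$. The diagonal entry of $P_k$ that belongs to $\zeta_j$ tends to $t_j$. All other entries tend to those of $P$, because \eqref{stein} determines them continuously. Hence $\omega(C_k)\to\Sigma$.
\end{proof}

\subsection{Proof of necessity}

A relaxed solution with a pole on $\Tbb$ does not by itself exclude another, stable solution. We therefore construct data for which the relaxed solution is rigid. The following estimate uses the triangular normalization.

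\begin{lemma}\label{lem_rigid}
Let $R>0$. There are $\eta,c_0>0$, depending only on $R$, with the following property. Let $\Sigma>0$, and let $[\Pi;C]$ and $[\Pi;C']$ be frames with $C'\Sigma C'^*=R$. Put $P:=\Pi\Sigma\Pi^*$, $\Delta:=|C\Sigma C^*-R|$, and
\[
u:=P^{-1/2}\Pi\Sigma C^*,\qquad u':=P^{-1/2}\Pi\Sigma C'^* .
\]
If $|u|,|u'|,\Delta\le\eta$, then
\[
|(C-C')\Sigma^{1/2}|\le c_0\,(|u-u'|+\Delta).
\]
\end{lemma}
\begin{proof}
Let $C_\perp:=C-u^*P^{-1/2}\Pi$ and $C'_\perp:=C'-u'^*P^{-1/2}\Pi$. The rows of each matrix form a basis of $\{c:c\Sigma\Pi^*=0\}$. So $C'_\perp=KC_\perp$, and multiplication by $B$ gives $K=C'B(CB)^{-1}\in\Lfrak$. Put
\begin{align*}
Q&:=C_\perp\Sigma C_\perp^*=C\Sigma C^*-u^*u,\\
Q'&:=KQK^*=R-u'^*u' .
\end{align*}
Then $\chol Q'=K\chol Q$, and orthogonality yields
\[
|(C-C')\Sigma^{1/2}|^2=|u-u'|^2+|\chol Q-\chol Q'|^2 .
\]
The claim follows because $\chol$ is Lipschitz near $R$.
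\end{proof}

\begin{lemma}\label{lem_positive}
Let $\Psi$ be nontrivial, and let $E_m$ have positive measure. Then the data for which Problem~\ref{P} has no solution form a set of positive measure.
\end{lemma}
\begin{proof}
For some $k$, the closed set $E:=\{\zeta:\int\tr d\Psi/|z-\zeta|^2\le k\}$ has positive measure. Take $N$ distinct density points of $E$ and a cyclic matrix whose first column consists of ones. Choose disjoint closed arcs $\Ical_j$ centered at these points, and a bounded neighborhood $\mathcal U$ of this matrix among the matrices with the same first column. Take them so small that $(F,H)$ is uniform whenever $F=\diag(\zeta_j)$, $\zeta_j\in\Ical_j$, and $H\in\mathcal U$.

Let $\mathcal O_t$ be the set of parameters
\[
\alpha=(L,H,\zeta_1,\dots,\zeta_N,t_1,\dots,t_N)
\]
with $L\in\Lfrak$, $H\in\mathcal U$, $\zeta_j\in\Ical_j\cap E$, and $t_j>t$. It has positive measure in a manifold of dimension $m^2+2N(m-1)+2N=M$.

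For $\alpha\in\mathcal O_t$, the function $\xi:=(zI-F)^{-1}H$ satisfies $\|\xi\|\le\sqrt k|H|$. Put $\gamma:=\ip\xi I$, and let $P$ be $\ip\xi\xi$ with its diagonal replaced by $t_1,\dots,t_N$. As $F$ is diagonal and unitary, \eqref{stein} still holds. For large $t$, it follows that
\[
\Sigma_\alpha:=\sigma(L,F,H,\gamma,P)\in\range_+\Gamma
\]
for all $\alpha\in\mathcal O_t$. Write $T=T(F,H,L)=[\Pi;C_\alpha]$.

Let $C'$ be a relaxed solution for some $\Sigma'\in\range_+\Gamma$ with
\[
\delta:=|T(\Sigma'-\Sigma_\alpha)T^*|\le\min(\eta,1).
\]
Put $e:=|(C_\alpha-C')\Sigma'^{1/2}|$ and $g:=\Pi\Sigma'C'^*$. In this paragraph the implied constants do not depend on $t$ or $\alpha$. Since $C'\Sigma'C'^*=R$ and $|C_\alpha\Sigma'C_\alpha^*-R|\le1$, we have $e=O(1)$. With $\xi'$ from Lemma~\ref{lem_proj} and $h_j$ the $j$th row of $H$, the $j$th row of $g-\gamma$ is
\[
\ip{(z-\zeta_j)\xi'_j-h_j}{(\bar z-\bar\zeta_j)^{-1}I}.
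\]
So \eqref{defect} gives $|g-\gamma|\le\sqrt k|H|e$, and in particular $g=O(1)$. For large $t$ we have $\Pi\Sigma'\Pi^*\ge tI/2$. Lemma~\ref{lem_rigid} then applies to $\Sigma'$ and yields
\[
e=O\big(t^{-1/2}(e+\delta)+\delta\big).
\]
Fix $t$ so large that this implies $e=O(\delta)$.

Taking $\delta=0$ and using Lemma~\ref{lem_compact}, we see that $C_\alpha$ is the unique relaxed solution for $\Sigma_\alpha$. As $F$ is not stable, Problem~\ref{P} has no solution for $\Sigma_\alpha$. Taking $\Sigma'=\Sigma_{\alpha'}$, we see that $\Sigma_\alpha\mapsto C_\alpha$ is pointwise Lipschitz.

The parameter $\alpha$ can be recovered from $(C_\alpha,\Sigma_\alpha)$ as follows. We have $L=C_\alpha B$. For a fixed $\Pi_0$, the pair of the frame $[\Pi_0;C_\alpha]$ is similar to $(F,H)$, and $\zeta_j$ is its eigenvalue in $\Ical_j$. The left eigenvectors, scaled so that the first column of $H$ consists of ones, give $H$ and $\Pi$. Finally $t_j=(\Pi\Sigma_\alpha\Pi^*)_{jj}$. These operations are locally smooth, because the eigenvalues are simple. Hence $\Sigma_\alpha\mapsto\alpha$ is a well-defined pointwise Lipschitz map onto $\mathcal O_t$. By (H2), its domain is not a null set.
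\end{proof}

\begin{thm}\label{thm_ae}
Let the filter bank be uniform and let $\Psi\in\Mscr_m$ be nontrivial.
\begin{enumerate}[(a)]
\item Problem~\ref{P} is solvable for a dense set of $\Sigma\in\range_+\Gamma$ if and only if $\supp\Psi=\Tbb$.
\item It is solvable for almost every $\Sigma\in\range_+\Gamma$ if and only if
\begin{equation}\label{aecond}
\int\frac{\tr d\Psi}{|z-\zeta|^2}=\infty\quad\text{for almost every }\zeta\in\Tbb .
\end{equation}
\item The map $\omega\colon\Cscr_+\to\range_+\Gamma$ is proper if and only if $E_1=\emptyset$, and it is then surjective.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Sufficiency follows from Lemma~\ref{lem_compact}, Lemma~\ref{lem_generic} with $Z=\Tbb\setminus E_m$, and Lemma~\ref{lem_approx}.

Conversely, let $\supp\Psi\neq\Tbb$, and let $w$ be a row of $\Pi$. By reachability, $wG\not\equiv0$. Choose $\zeta\in\Tbb$ at a distance $\varepsilon>0$ from $\supp\Psi$ with $wG(\zeta)\ne0$. Since $w(A-\zeta I)G=(z-\zeta)wG$, every $\Sigma\in\omega(\Cscr_+)$ satisfies
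\[
w(A-\zeta I)\Sigma(A-\zeta I)^*w^*\ge\varepsilon^2w\Sigma w^* .
\]
For small $s>0$, the matrix $G(\zeta)G(\zeta)^*+s\int GG^*\in\range_+\Gamma$ violates this closed condition.

(b) Condition \eqref{aecond} says that $E_m$ is a null set. Sufficiency follows from Lemma~\ref{lem_compact} and Lemma~\ref{lem_generic} with $Z=\Tbb$. Necessity is Lemma~\ref{lem_positive}.

(c) One direction is Theorem~\ref{thm_all}(a). For the other, let $0\ne v\in V_\zeta$, and let $H$ be cyclic with first row $v$. For $1/2\le r\le1$, put $F_r:=\diag(r\zeta,\rho_2,\dots,\rho_N)$, with distinct $\rho_j$ of modulus less than $1/2$. Let $C_r$ come from the frame $T(F_r,H,I)$. As $r\uparrow1$, we have $C_r\to C_1\notin\Cscr_+$. By (F1), $(zI-F_r)^{-1}H$ converges in $L^2(\Psi)$. So $\omega(C_r)$ converges, and its limit is positive definite by the discussion after \eqref{gram}. Hence $\omega$ is not proper.
\end{proof}

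Condition \eqref{aecond} holds for every density that is nonzero almost everywhere, whatever its rank. Indeed, the integral diverges at each Lebesgue point where $\tr\Psi>0$. The next result shows that ``almost every'' cannot then be replaced by ``every''.

\begin{thm}\label{thm_smooth}
Let the filter bank be uniform. Suppose that $\Psi\in\Mscr_m$ is given on some open arc by a $C^2$ density that is singular at a point of the arc. Then Problem~\ref{P} has no solution for some $\Sigma\in\range_+\Gamma$. In particular, for a $C^2$ density on $\Tbb$, $\omega$ maps onto $\range_+\Gamma$ if and only if $\Psi$ is coercive.
\end{thm}
\begin{proof}
We may assume $R>0$, since otherwise no $\Sigma$ has a solution. Let $v\Psi(\zeta_1)=0$ with $v\neq0$ and $\zeta_1$ in the arc. Then $v\Psi v^*=O(|z-\zeta_1|^2)$ near $\zeta_1$, so $v\in V_{\zeta_1}$.

Put $\kappa(\rho):=\int d\Psi/(z-\rho)$ for $\rho\in\Dbb$. Take a smooth cutoff $\chi$, supported in the arc and equal to $1$ on a smaller open arc $\Ical\ni\zeta_1$. The Fourier coefficients $R_l$ of the $C^2$ function $\chi\Psi$ satisfy $\sum|l||R_l|<\infty$. This function contributes $\sum_{l\ge0}\rho^lR_{l+1}$ to $\kappa$, and the contribution of $(1-\chi)\Psi$ is holomorphic across $\Ical$. So $\kappa$ extends to a locally Lipschitz function on $\Dbb\cup\Ical$.

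Choose further points so that $\zeta_1,\dots,\zeta_N\in\Ical$ are distinct. Let $H$ be cyclic, with rows $h_j$ and $h_1=v$. For large $t$, define $\rho_j$ as follows. If $h_j\in V_{\zeta_j}$, put $\rho_j:=\zeta_j$. Otherwise use (F1) to choose $\rho_j=r_j\zeta_j$, $0<r_j<1$, with $\|h_j/(z-\rho_j)\|^2=t$. In either case $\rho_j\to\zeta_j$ as $t\to\infty$.

Put $F:=\diag(\rho_j)$, $\xi:=(zI-F)^{-1}H$, and $\gamma:=\ip\xi I$. The rows of $\gamma$ are $h_j\kappa(\rho_j)$, by (F1), so $\gamma=O(1)$ as $t\to\infty$. Let $P$ be $\ip\xi\xi$ with all diagonal entries replaced by $t$. Only entries with $|\rho_j|=1$ change. Hence \eqref{stein} holds, and it gives $P=tI+O(1)$. Let $T=T(F,H,I)=[\Pi;C]$ and $\Sigma_t:=\sigma(I,F,H,\gamma,P)$. For large $t$ we have $T\Sigma_tT^*\ge cI$ with a fixed $c>0$, so $\Sigma_t\in\range_+\Gamma$.

Suppose that $\Sigma_t$ has a solution $C'$ for a sequence $t\to\infty$. Let $(F',H')$ and $\xi'$ be as in Lemma~\ref{lem_proj}, and put
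\[
g:=\ip{\xi'}I,\qquad e:=|(C-C')\Sigma_t^{1/2}|\le2\sqrt{\tr R}.
\]
By that lemma, $\|\xi'_j\|\le\sqrt t$ and $\|(z-\rho_j)\xi'_j\|=O(1)$. By (F2), $t^{-1/2}\xi_j'\to0$ weakly, so $g=o(\sqrt t)$. Lemma~\ref{lem_rigid} now gives
\begin{equation}\label{last}
e=O(t^{-1/2}|g-\gamma|),
\end{equation}
and in particular $e\to0$.

From $T\Sigma_tT^*\ge cI$ we get $(C'-C)T^{-1}=O(e)$. Then \eqref{pair} gives $F'-F=O(e)$ and $H'-H=O(e)$. As the $\rho_j$ stay apart, $F'=S\diag(\rho_j')S^{-1}$ with $S=I+O(e)$ and $\rho_j'=\rho_j+O(e)$. Here $\rho'_j\in\Dbb$, and the $j$th row of $S^{-1}g$ is $(S^{-1}H')_j\,\kappa(\rho_j')$. Hence $g-\gamma=O(e)$, and \eqref{last} forces $e=0$ for large $t$. So $C'=C$, which is impossible because $\rho_1\in\Tbb$.

The last assertion follows from the first and (R3).
\end{proof}

\subsection{The special case of covariance extension}

For $p\ge1$, the bank $G(z)=[z^{-p-1}I;\dots;z^{-1}I]$ is uniform. The set $\range_+\Gamma$ consists of the positive definite block-Toeplitz matrices built from lags $\Sigma_0,\dots,\Sigma_p\in\Cbb^{m\times m}$. We call such a sequence of lags \emph{positive}. The factors $W_C$, $C\in\Cscr_+$, are the polynomials $D(z)=\sum_{k=0}^pD_kz^{-k}$ with $D_0\in\Lfrak$ and $\det D(z)\ne0$ for $|z|\ge1$. We call them \emph{normalized Schur polynomials}. Problem~\ref{P} asks for one that satisfies
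\begin{equation}\label{covext}
\int z^kD^{-1}\,d\Psi\,D^{-*}=\Sigma_k,\qquad k=0,\dots,p .
\end{equation}

\begin{cor}
Let $p\ge1$ and $\Psi=\mathcal N\mathcal N^*$, where $\mathcal N$ is an $m\times m$ polynomial in $z^{-1}$ of any degree with $\det\mathcal N\not\equiv0$. For almost every positive sequence of complex lags, \eqref{covext} is satisfied by a normalized Schur polynomial. This holds for every positive sequence if and only if $\det\mathcal N$ has no zero on $\Tbb$.
\end{cor}
\begin{proof}
The prior is smooth, and it is positive definite except at the finitely many zeros of $\det\mathcal N$ on $\Tbb$. So it is nontrivial and satisfies \eqref{aecond}. Apply Theorems~\ref{thm_ae}(b) and~\ref{thm_smooth}.
\end{proof}

Thus a vector ARMA model whose prescribed moving-average part has unit roots can match almost all, but never all, covariance data with a normalized stable autoregressive part.

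\section{Concluding remarks}\label{SecEnd}

The boundedness and coercivity assumed in \cite{ZB} can be replaced by the condition $E_1=\emptyset$. No weaker condition works for all filter banks, data, and unitary normalizations. For uniform banks and nontrivial priors, we have also characterized solvability for almost all data and for a dense set of data.

Three questions remain open. First, fix one uniform bank and one normalization. We have shown that $E_1=\emptyset$ is necessary for properness when the prior is nontrivial, and for surjectivity when the prior is $C^2$. We do not know whether it is necessary for surjectivity when the prior is rough. Second, the count in Lemma~\ref{lem_generic} uses that the pairs of frames fill an open set, which fails for general reachability indices. Third, the real covariance matrices form a null set of the complex data, so Theorem~\ref{thm_ae} says nothing about them. In a real version, the frequencies $\zeta=\pm1$ would need separate treatment.

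\end{document}
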